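# Removing the Covering Argument: A Short Analysis of Optimistic Actor–Critic for Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for low-rank Markov decision processes (MDPs) use the same data to learn features and to build an exploration bonus from them. Existing analyses handle this dependence through covariance concentration or a net over matrices. We give a short, self-contained proof of the sample complexity theorem of Huang, Li, Liang and Yang (2026) for their optimistic actor–critic algorithm that uses neither tool. For a fixed candidate model, the bonus can only decrease as data arrive. It can therefore be replaced, at each past sample, by the bonus that the same candidate had before the sample was drawn. After this replacement, the only tail bound needed is Markov's inequality for a scalar supermartingale. The algorithm and its assumptions are unchanged, and the bound on the number of trajectories improves from $\tilde O(H^5d^3|\mathcal A|^2\log(2|\Theta|/\delta)/\epsilon^2)$ to $\tilde O(H^5d^2|\mathcal A|^2\log(2|\Theta|/\delta)/\epsilon^2)$.

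## 1 Introduction

A reinforcement learning (RL) agent in a large state space has to learn a representation while it explores. Low-rank MDPs are a basic model of this task. Their transitions factor through $d$-dimensional features, and the agent knows only a class $\Theta$ of candidate factorizations.

Huang et al. (2026) proposed an optimistic actor–critic algorithm, Opt-AC, that learns such MDPs using likelihood maximization and truncated policy evaluation. The delicate step in its analysis is to bound the current bonus in expectation under the past sampling distributions. Both the learned feature and its Gram matrix depend on the past samples, so a martingale inequality does not apply directly. Their proof applies Bernstein's inequality uniformly over a net of $d\times d$ matrices. This raises the following question.

> *Can Opt-AC be analyzed at full strength without uniform concentration over matrices?*

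We show that it can, with the following contributions.

- **No Covering.** A monotonicity inequality replaces the net, the discretization estimate and Bernstein's inequality. The remaining concentration comes from the elementary inequality that the likelihood analysis already requires.
- **One Uncertainty Function.** The bonus, the model error and the error at the initial state are bounded together. The value comparison takes two recursions, and the two-step likelihood is handled by Cauchy–Schwarz.
- **Sample Complexity.** We recover the main theorem of Huang et al. (2026, Theorem 5.2), including its inexact oracles, with explicit constants and with $d^2$ in place of $d^3$.

| Step | Huang et al. (2026) | This paper |
|---|---|---|
| Expected bonus | Trace bound, net of $e^{\tilde O(d^2)}$ matrices, Bernstein's inequality | Monotonicity, then tools shared with the other steps |
| Likelihood | Empirical and population bounds, conditional Hellinger lemma | Empirical bound, Cauchy–Schwarz |
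| Values | Three recursions, truncated values of two policies | Two recursions, truncated value of one policy |
| Summation | Matrix-valued increments, separate arguments at step 1 | Rank-one increments, one bound for all steps |
| Dependence on the rank | $d^3$ | $d^2$ |

*Table 1: The two analyses of Opt-AC.*

## 2 Related Work

**Low-Rank MDPs.** Agarwal et al. (2020) combined likelihood maximization with the one-step-back argument, which expresses an expectation at one step through the features of the preceding step. Uehara et al. (2022) and Cheng et al. (2023) used bonuses built from learned features and obtained bounds proportional to $d^4$. This line of work compares empirical and population covariance matrices (Uehara et al., 2022, Lemma 11), a tool that remains in use (Zhou et al., 2026, Lemma A.1).

The closest work is Huang et al. (2026), whose proof is the only one we know for Opt-AC. We keep its overall plan of optimism followed by summation in the true model. We also keep its idea of stepping back at the observed samples: Lemma B.1 is their key inequality, and Lemma A.2 condenses their value comparisons. Both are proved here in full.

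**Elliptical Bonuses.** For a known feature map, monotonicity of the bonus was used by Wang et al. (2020). Zanette et al. (2021, Lemma 1) combined it with a scalar martingale bound and the elliptical potential lemma. Uehara et al. (2022) point out that the usual potential argument fails when the features change between iterations. Our observation is that the argument of Zanette et al. can be run for every candidate feature over the entire history, including the iterations in which that candidate was not selected. This supplies exactly the moment bound needed to step back in the true model.

**General Function Approximation.** Representing a policy by its mean feature is the viewpoint of Bellman rank and bilinear classes (Jiang et al., 2017; Du et al., 2021). Version-space methods from that literature already achieve $d^2$ dependence, but they are not known to be oracle-efficient. Our other tools are classical: the exponential likelihood bound (Zhang, 2006), Le Cam's inequality (see Tsybakov, 2009, Section 2.4) and the elliptical potential lemma (see Abbasi-Yadkori et al., 2011). We include their proofs.

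## 3 Problem Setting

**Notation.** We write $[K]=\{1,\dots,K\}$, $\|v\|_M^2=v^\top Mv$ and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. For a kernel $P$, let $Pv(x)=\mathbb E_{s'\sim P(\cdot|x)}[v(s')]$. The symbol $\mathbb E_\nu[g]$ denotes the integral of $g$ against $\nu$, with both held fixed if they are random. All functions are measurable, and densities refer to a fixed base measure.

### 3.1 RL Formulation

**Episodic MDPs.** The MDP has state space $\mathcal S$, a finite action set $\mathcal A$ of size $A$, horizon $H$, a fixed initial state $s_1$ and known rewards $r_h(s,a)\in[0,1]$. We write $x=(s,a)$, and $\mathtt u$ is the uniform distribution on $\mathcal A$. We take $H\ge2$, since for $H=1$ maximizing $r_1$ requires no data.

A model $\theta$ specifies kernels $\mathcal T_{\theta,h}$ for $h\in[H]$. The last is a known dummy transition, common to all models. Let $\nu^\pi_{\theta,h}$ be the law of $s_h$ under policy $\pi$ and model $\theta$. The value functions of $\pi$ in the true model $\theta^\star$ are $V_h^\pi$ and $Q_h^\pi$. We set $V^\pi=V_1^\pi(s_1)$ and let $\pi^\star$ be an optimal Markov policy.

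**Assumption 3.1 (Realizable low-rank class).** The agent knows a finite class $\Theta$ that contains $\theta^\star$. For each $\theta\in\Theta$ and $h<H$, the probability kernel $\mathcal T_{\theta,h}$ satisfies

$$
\mathcal T_{\theta,h}(s'|x)=\phi_{\theta,h}(x)^\top\mu_{\theta,h}(s'),\qquad \|\phi_{\theta,h}(x)\|_2\le1,\qquad \Big\|\int\mu_{\theta,h}(s')g(s')\,ds'\Big\|_2\le\sqrt d
$$

for all $g:\mathcal S\to[0,1]$, where $\phi_{\theta,h}$ and $\mu_{\theta,h}$ take values in $\mathbb R^d$.

### 3.2 Evaluation Oracle

**Definition 3.2 (Truncated policy evaluation).** The truncated values of a policy $\pi$ in a model $\theta$ with rewards $\tilde r\ge0$ are given by $\bar V_{H+1}=0$ and

$$
\bar Q_h=\min\{H-h+1,\ \tilde r_h+\mathcal T_{\theta,h}\bar V_{h+1}\},\qquad \bar V_h(s)=\sum_a\pi_h(a|s)\bar Q_h(s,a). \tag{1}
$$

Fix a state–action distribution $\rho$. A call to $\mathsf{TPE}(\tau)$ at step $h$ returns a function $\hat Q_h$, and the call *succeeds* if $\mathbb E_\rho|\hat Q_h-\bar Q_h|\le\tau$.

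The target $\bar Q_h$ involves only $\pi_{h+1},\dots,\pi_H$, so it can be queried while the policy is being built backward.

## 4 Algorithm: Optimistic Actor–Critic

We recall the algorithm of Huang et al. (2026). Its parameters are $K,\lambda,\beta,\alpha$ and $\tau$.

**Exploratory Data.** For $h<H$, episode $(k,h)$ is a fresh episode that follows $\pi^{(k)}$ before step $h$ and acts uniformly at steps $h$ and $h+1$. It produces a window consisting of $X_{k,h}=(s_h,a_h)$ and $Y_{k,h}=(s_{h+1},a_{h+1},s_{h+2})$.

**Likelihood.** The window density and the loss at iteration $k$ are

$$
p_{\theta,h}(s',a',s''|x)=\mathcal T_{\theta,h}(s'|x)\,\mathtt u(a')\,\mathcal T_{\theta,h+1}(s''|s',a'),\qquad
\mathcal L_k(\theta)=-\sum_{n<k}\sum_{h<H}\log p_{\theta,h}(Y_{n,h}|X_{n,h}).
$$

**Exploration Bonus.** For $\theta\in\Theta$ and $h<H$, define

$$
\Lambda^\theta_{k,h}=\lambda I+\sum_{n<k}\phi_{\theta,h}(X_{n,h})\phi_{\theta,h}(X_{n,h})^\top,\qquad
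b^\theta_{k,h}(x)=\min\big\{1,\ \alpha\|\phi_{\theta,h}(x)\|_{(\Lambda^\theta_{k,h})^{-1}}\big\},
$$

and put $b^\theta_{k,H}=0$. The algorithm computes the bonus only for the model it selects, whereas our proof uses the whole family.

> **Algorithm 1 (Opt-AC).** For $k=1,\dots,K$:
>
> 1. Select $\hat\theta_k\in\Theta$ with $\mathcal L_k(\hat\theta_k)\le\min_\theta\mathcal L_k(\theta)+\beta$, and put $b_{k,h}=b^{\hat\theta_k}_{k,h}$.
> 2. Let $\pi^{(k)}_H$ be greedy for $r_H$.
> 3. For $h=H-1,\dots,1$, call $\mathsf{TPE}(\tau)$ at step $h$ with model $\hat\theta_k$, rewards $(r_t+3Hb_{k,t})_t$ and policy $\pi^{(k)}_{h+1:H}$. Let $\pi^{(k)}_h$ be greedy for the returned function, with a fixed tie-breaking rule.
> 4. Run episodes $(k,1),\dots,(k,H-1)$.
>
> Output the uniform mixture $\bar\pi$ of $\pi^{(1)},\dots,\pi^{(K)}$, whose value is $V^{\bar\pi}=\frac1K\sum_kV^{\pi^{(k)}}$.

## 5 Theoretical Results

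The following theorem is proved in Appendices A–D.

**Theorem 5.1 (Sample Complexity).** *Suppose that Assumption 3.1 holds and that $\nu^{\pi^\star}_{\hat\theta_k,h}\times\mathtt u\le C\rho$ for all $k$ and $h$. Fix $\epsilon,\delta\in(0,1)$ and constants $c\ge1$, $c_0\ge3$. Run Opt-AC with*

$$
\lambda=\frac1d,\qquad \beta=c\log\frac{2KH|\Theta|}{\delta},\qquad \alpha^2=c_0(\lambda d+A\beta),\qquad \tau=\frac{\epsilon}{4CAH},
$$

*where each oracle call fails with probability at most $\delta/(2KH)$. Then, with probability at least $1-\delta$,*

$$
V^{\pi^\star}-V^{\bar\pi}\le\frac\epsilon2+10H^2d\,\alpha\log(1+K)\sqrt{\frac{5A}{K}}. \tag{2}
$$

*The right side is at most $\epsilon$ for every $K\ge K_0$, where $K_0=\tilde O(H^4d^2A^2\log(2|\Theta|/\delta)/\epsilon^2)$. For $K=K_0$, the number of trajectories collected is*

$$
(H-1)K=\tilde O\!\left(\frac{H^5d^2A^2\log(2|\Theta|/\delta)}{\epsilon^2}\right).
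$$

Taking $K=dK_0$ gives Theorem 5.2 of Huang et al. (2026). Part of the improvement in $d$ is bookkeeping: their estimates, kept unsimplified, give $\tilde O(H^5(d^2A^2\log(2|\Theta|/\delta)+d^3A)/\epsilon^2)$. The term $d^3A$ is the cost of the matrix net, and it disappears with the net.

The net is replaced by the inequality

$$
b^\theta_{k,h}\le b^\theta_{n,h}\qquad(n\le k), \tag{3}
$$

which holds because $\Lambda^\theta_{k,h}\succeq\Lambda^\theta_{n,h}$. For fixed $\theta$, the function on the right is determined before $X_{n,h}$ is drawn, so a scalar martingale bound applies to it. The resulting sum $\sum_n b^\theta_{n,h}(X_{n,h})^2$ is an ordinary elliptical potential for a fixed feature map. A union bound over $\Theta$ then allows us to take $\theta=\hat\theta_k$.

## 6 Conclusion

The guarantee for Opt-AC follows from Markov's inequality, Cauchy–Schwarz, the rank-one elliptical potential and two Bellman recursions. Following each candidate's bonus through the entire history removes the need to control random matrices uniformly, and it yields quadratic dependence on the rank. We do not claim that this dependence is optimal.

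## A Sample Complexity

We first define a good event, on which the rest of the argument is deterministic. We then deduce Theorem 5.1 from the two estimates of Appendix B.

**Notation.** The model error of $\theta$ at step $h$ is

$$
f^\theta_h(x)=\mathrm{TV}\big(\mathcal T_{\theta,h}(\cdot|x),\mathcal T_{\theta^\star,h}(\cdot|x)\big),
$$

so $f^\theta_H=0$. For $h<H$, define the uncertainty and the window affinity

$$
g^\theta_{k,h}=\max\{b^\theta_{k,h},f^\theta_h\},\qquad
\kappa^\theta_h(x)=\int\sqrt{p_{\theta,h}(y|x)\,p_{\theta^\star,h}(y|x)}\,dy .
$$

For the selected model, write

$$
f_{k,h}=f^{\hat\theta_k}_h,\qquad F_{k,h}(s)=\max_af_{k,h}(s,a),\qquad G_{k,h}(s)=\max_ag^{\hat\theta_k}_{k,h}(s,a).
$$

All of these functions take values in $[0,1]$. Finally, put $\nu_{k,h}=\nu^{\pi^{(k)}}_{\theta^\star,h}$ and $D=2d\log(1+K)\ge1$.

**Lemma A.1 (Good event).** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which every oracle call succeeds and, for all $\theta\in\Theta$, $k\in[K]$ and $h<H$,*

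$$
\sum_{n<k}\sum_{j<H}\big(1-\kappa^\theta_j(X_{n,j})\big)\le\beta+\tfrac12\big(\mathcal L_k(\theta)-\mathcal L_k(\theta^\star)\big), \tag{4}
$$

$$
\sum_{n<k}\mathbb E_{\nu_{n,h}\times\mathtt u}\big[(g^\theta_{n,h})^2\big]\le2\beta+2\sum_{n<k}g^\theta_{n,h}(X_{n,h})^2. \tag{5}
$$

*Proof.* Let $W_1,\dots,W_m\ge0$ be integrable and adapted to a filtration $(\mathcal F_i)$, and put $\bar W_i=\mathbb E[W_i\mid\mathcal F_{i-1}]$. Since $te^{1-t}\le1$, the tower property gives $\mathbb E\prod_iW_ie^{1-\bar W_i}\le1$. By Markov's inequality, outside an event of probability at most $e^{-\beta}$,

$$
\sum_i(1-\bar W_i)\le\beta+\sum_i\log(1/W_i).
$$

We apply this in two ways, with $\theta$, $k$ and $h$ fixed.

For (4), list the windows $(n,j)$ with $n<k$ in the order of collection. Take $W=\sqrt{p_{\theta,j}(Y_{n,j}|X_{n,j})/p_{\theta^\star,j}(Y_{n,j}|X_{n,j})}$, and condition on the history up to and including $X_{n,j}$. Then $\bar W=\kappa^\theta_j(X_{n,j})$.

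For (5), take $W_n=1-\frac12g^\theta_{n,h}(X_{n,h})^2$, and condition on the history before episode $(n,h)$. This history determines both the function $g^\theta_{n,h}$ and the conditional law $\nu_{n,h}\times\mathtt u$ of $X_{n,h}$. Now use $-\log(1-t/2)\le t$ for $t\in[0,1]$.

There are $KH|\Theta|$ inequalities in all, and $KH|\Theta|e^{-\beta}\le\delta/2$. The $K(H-1)$ oracle calls contribute failure probability at most $\delta/2$. ∎

On $\mathcal E$, Lemmas B.1 and B.2 show that, for all $k\in[K]$ and $h<H$,

$$
\mathcal T_{\hat\theta_k,h}F_{k,h+1}\le b_{k,h}, \tag{6}
$$

and that, for all $h<H$,

$$
\sum_{k=1}^K\mathbb E_{\nu_{k,h}}[G_{k,h}]\le\alpha D\sqrt{5AK}. \tag{7}
$$

**Lemma A.2 (Per-iteration suboptimality).** *On $\mathcal E$, for every $k\in[K]$,*

$$
V^{\pi^\star}-V^{\pi^{(k)}}\le\frac\epsilon2+5H\sum_{h<H}\mathbb E_{\nu_{k,h}}[G_{k,h}].
$$

*Proof.* Fix $k$ and drop it from the notation. Write $\pi=\pi^{(k)}$, $P_h=\mathcal T_{\theta^\star,h}$ and $\hat P_h=\mathcal T_{\hat\theta_k,h}$. Let $\bar Q_h,\bar V_h$ be the truncated values (1) of $\pi$ in model $\hat\theta_k$ with rewards $r+3Hb$. Then $\bar V_H=V^\pi_H=\max_ar_H(\cdot,a)$. We will use that $|(\hat P_h-P_h)v|\le Hf_h$ whenever $0\le v\le H$.

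**Step 1: lower bound on the critic.** For $h<H$, let $m_h(s)=\max_a|\hat Q_h(s,a)-\bar Q_h(s,a)|$. Since $\pi_h$ is greedy for $\hat Q_h$, we have $\bar Q_h(s,a)\le\bar V_h(s)+2m_h(s)$ for every $a$. Define

$$
R_h(s)=2\,\mathbb E^{\pi^\star}_{\hat\theta_k}\Big[\sum_{t=h}^{H-1}m_t(s_t)\,\Big|\,s_h=s\Big]\ge0,
$$

where the trajectory follows $\pi^\star$ in model $\hat\theta_k$. We prove by backward induction that

$$
V^{\pi^\star}_h\le\bar V_h+HF_h+R_h. \tag{8}
$$

This holds at $h=H$. For $h<H$, the induction hypothesis and (6) give

$$
Q^{\pi^\star}_h\le r_h+\hat P_hV^{\pi^\star}_{h+1}+Hf_h
\le\big(r_h+Hb_h+\hat P_h\bar V_{h+1}\big)+Hf_h+\hat P_hR_{h+1}.
$$

The last two terms are nonnegative and $Q^{\pi^\star}_h\le H-h+1$. We may therefore replace the term in parentheses by its minimum with $H-h+1$, which is at most $\bar Q_h$. Hence

$$
Q^{\pi^\star}_h(s,a)\le\bar V_h(s)+HF_h(s)+2m_h(s)+\hat P_hR_{h+1}(s,a).
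$$

Averaging over $a\sim\pi^\star_h(\cdot|s)$ proves (8).

Next, $m_h(s)\le A\,\mathbb E_{a\sim\mathtt u}|\hat Q_h(s,a)-\bar Q_h(s,a)|$. The coverage condition and the success of the oracle calls thus give $R_1(s_1)\le2CA(H-1)\tau\le\epsilon/2$. Since $F_1\le G_1$, (8) yields

$$
V^{\pi^\star}-\bar V_1(s_1)\le\epsilon/2+H\,\mathbb E_{\nu_1}[G_1].
$$

**Step 2: upper bound on the critic.** For $h<H$ and $x=(s,\pi_h(s))$, dropping the cap in (1) gives

$$
\bar V_h(s)-V^\pi_h(s)\le3Hb_h(x)+Hf_h(x)+P_h(\bar V_{h+1}-V^\pi_{h+1})(x).
$$

The first two terms sum to at most $4HG_h(s)$. Unrolling under $\pi$ in the true model gives $\bar V_1(s_1)-V^\pi\le4H\sum_{h<H}\mathbb E_{\nu_h}[G_h]$. Adding the bound from Step 1 completes the proof. ∎

*Proof of Theorem 5.1.* On $\mathcal E$, average Lemma A.2 over $k$ and apply (7):

$$
V^{\pi^\star}-V^{\bar\pi}\le\epsilon/2+5H^2\alpha D\sqrt{5A/K}.
$$

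This is (2). To find $K_0$, put $\ell=\log(2|\Theta|/\delta)$ and $N=H^4d^2A^2\ell/\epsilon^2\ge H$. For $K\ge H$, we have $\alpha^2\le2c_0A\beta\le8cc_0A\ell\log(1+K)$. The last term of (2) is then at most $\epsilon/2$ provided that

$$
K\ge16000\,cc_0\,N\log^3(1+K).
$$

This holds for all $K\ge K_0:=\lceil c_1N\log^3N\rceil$, where $c_1$ is a sufficiently large constant depending only on $c$ and $c_0$. Each iteration uses $H-1$ trajectories. ∎

## B UCB Analysis

We prove (6) and (7) from Lemma A.1, Proposition C.1 and Lemma D.1.

**Lemma B.1 (One step back).** *On $\mathcal E$, inequality (6) holds.*

*Proof.* Let $\theta=\hat\theta_k$ and $w=\int\mu_{\theta,h}(s)F_{k,h+1}(s)\,ds$. Then $\|w\|_2\le\sqrt d$ and $\mathcal T_{\theta,h}F_{k,h+1}(x)=\phi_{\theta,h}(x)^\top w$. By Jensen's inequality and Proposition C.1,

$$
1+\sum_{n<k}\big(\phi_{\theta,h}(X_{n,h})^\top w\big)^2\le1+3A\beta\le\alpha^2 .
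$$

Lemma D.1(i) gives $\phi_{\theta,h}(x)^\top w\le\alpha\|\phi_{\theta,h}(x)\|_{(\Lambda^\theta_{k,h})^{-1}}$. The left side is also at most $1$. ∎

**Lemma B.2 (Total uncertainty).** *On $\mathcal E$, inequality (7) holds.*

*Proof.* Fix $h<H$.

**Step 1: past policies.** Fix $k$ and let $\theta=\hat\theta_k$. By (3), $G_{k,h}(s)^2\le\sum_ag^\theta_{n,h}(s,a)^2$ for every $n<k$. Therefore

$$
\begin{aligned}
\frac1A\sum_{n<k}\mathbb E_{\nu_{n,h}}[G_{k,h}^2]
&\le\sum_{n<k}\mathbb E_{\nu_{n,h}\times\mathtt u}\big[(g^\theta_{n,h})^2\big]\\
&\overset{(a)}\le2\beta+2\sum_{n<k}f_{k,h}(X_{n,h})^2+2\sum_{n<k}b^\theta_{n,h}(X_{n,h})^2\\
&\overset{(b)}\le8\beta+2\alpha^2D .
\end{aligned}
$$

Here $(a)$ uses (5), which holds for all $\theta$ simultaneously. Step $(b)$ uses Proposition C.1, and Lemma D.1(ii) for the vectors $\phi_{\theta,h}(X_{n,h})$. Since $1+8A\beta\le3\alpha^2$, Jensen's inequality gives

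$$
1+\sum_{n<k}\big(\mathbb E_{\nu_{n,h}}[G_{k,h}]\big)^2\le B:=5A\alpha^2D. \tag{9}
$$

**Step 2: the current policy.** For all $n,k\in[K]$, we can write $\mathbb E_{\nu_{n,h}}[G_{k,h}]=v_n^\top w_k$ with $\|v_n\|_2\le1$ and $\|w_k\|_2\le\sqrt d$. For $h\ge2$, take

$$
v_n=\mathbb E^{\pi^{(n)}}_{\theta^\star}\big[\phi_{\theta^\star,h-1}(s_{h-1},a_{h-1})\big],\qquad
w_k=\int\mu_{\theta^\star,h-1}(s)G_{k,h}(s)\,ds .
$$

For $h=1$, take $v_n=\mathbf e$ and $w_k=G_{k,1}(s_1)\mathbf e$ for a fixed unit vector $\mathbf e$.

Let $\Lambda_k=I/d+\sum_{n<k}v_nv_n^\top$. By (9), Lemma D.1(i) and $G_{k,h}\le1$,

$$
(v_k^\top w_k)^2\le\min\big\{1,B\|v_k\|^2_{\Lambda_k^{-1}}\big\}.
$$

Lemma D.1(ii) bounds the sum of these squares by $BD$. Cauchy–Schwarz then gives $\sum_kv_k^\top w_k\le\sqrt{KBD}=\alpha D\sqrt{5AK}$. ∎

## C MLE Analysis

The likelihood bound is needed only at the observed window starts.

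**Proposition C.1.** *On $\mathcal E$, for all $k\in[K]$ and $h<H$,*

$$
\sum_{n<k}f_{k,h}(X_{n,h})^2\le3\beta,\qquad
\sum_{n<k}\mathcal T_{\hat\theta_k,h}\big(F_{k,h+1}^2\big)(X_{n,h})\le3A\beta .
$$

*Proof.* For probability densities $p$ and $q$, Cauchy–Schwarz gives Le Cam's inequality

$$
\Big(\int\sqrt{pq}\Big)^2\le\int\min\{p,q\}\int\max\{p,q\}=1-\mathrm{TV}(p,q)^2. \tag{10}
$$

Fix $x$ and write $\kappa=\kappa^{\hat\theta_k}_h(x)$. Let $p$ and $q$ be the densities of the middle pair $(s',a')$ of the window under $\hat\theta_k$ and $\theta^\star$, respectively. Then $\mathrm{TV}(p,q)=f_{k,h}(x)$. Integrating out the last state $s''$ and applying (10) gives

$$
\kappa\le\int\sqrt{p\,q\,(1-f_{k,h+1}^2)} .
$$

Dropping the last factor and applying (10) again yields $\kappa^2\le1-f_{k,h}(x)^2$. Applying Cauchy–Schwarz instead, with $\int q=1$, yields

$$
\kappa^2\le1-\int p\,f_{k,h+1}^2\le1-\frac1A\,\mathcal T_{\hat\theta_k,h}\big(F_{k,h+1}^2\big)(x),
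$$

because $a'$ is uniform. Thus $f_{k,h}(x)^2$ and $\frac1A\mathcal T_{\hat\theta_k,h}(F_{k,h+1}^2)(x)$ are both at most $1-\kappa^2\le2(1-\kappa)$.

Finally, $\mathcal L_k(\hat\theta_k)\le\mathcal L_k(\theta^\star)+\beta$, and every term on the left of (4) is nonnegative. Hence $\sum_{n<k}\big(1-\kappa^{\hat\theta_k}_h(X_{n,h})\big)\le3\beta/2$, which proves both bounds. ∎

## D Auxiliary Lemma

**Lemma D.1 (Elliptical potential).** *Let $v_1,\dots,v_K\in\mathbb R^d$ have norm at most $1$, and let $\Lambda_k=I/d+\sum_{n<k}v_nv_n^\top$.*

*(i) For all $v,w\in\mathbb R^d$ with $\|w\|_2\le\sqrt d$,*

$$
(v^\top w)^2\le\|v\|^2_{\Lambda_k^{-1}}\Big(1+\sum_{n<k}(v_n^\top w)^2\Big).
$$

*(ii) For every $B\ge1$,*

$$
\sum_{k=1}^K\min\big\{1,B\|v_k\|^2_{\Lambda_k^{-1}}\big\}\le2Bd\log(1+K)=BD.
$$

*Proof.* Part (i) is Cauchy–Schwarz, since $\|w\|^2_{\Lambda_k}=\|w\|_2^2/d+\sum_{n<k}(v_n^\top w)^2$.

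For (ii), the matrix determinant lemma and the AM–GM inequality for the eigenvalues give

$$
\prod_{k=1}^K\big(1+\|v_k\|^2_{\Lambda_k^{-1}}\big)=\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le(\operatorname{tr}\Lambda_{K+1})^d\le(1+K)^d .
$$

Take logarithms and use $\min\{1,Bt\}\le B\min\{1,t\}\le2B\log(1+t)$ for $t\ge0$. ∎
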